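# How Much Can the Linear Staggered Rollout Be Improved? Sharp Bounds under Serially Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear staggered rollout is optimal for estimating a constant, instantaneous treatment effect in a panel with two-way fixed effects and white noise. We determine how far it can be improved when each unit's errors are also correlated over time. Variances refer to generalized least squares with known covariance and are measured in units of σ²/(NT), where N is the number of units, T the number of periods and σ² the white-noise variance. For every serial covariance, the variance of the (unrounded) linear rollout is at most the *square* of the variance of the best irreversible design, and this bound is asymptotically attained. Suppose next that the correlation comes from k latent time factors, with k → ∞ and k = o(min(N,T)). Then the largest possible improvement is a factor (π/4 + o(1))√k, and the two-group difference-in-differences design achieves it. This gain requires knowing the factors in advance. With Gaussian errors, every adaptive design that sees the factors only as they occur, combined with any estimator, loses the same factor in the worst case. The constants come from a new Jung-type inequality.

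*Key words:* experimental design, staggered rollouts, latent factors, serial correlation, minimax lower bounds

## 1. Introduction

When a treatment cannot be withdrawn, designing an experiment means choosing an adoption date for each unit. Xiong, Athey, Bayati and Imbens (2019), henceforth XABI, solve this problem for a panel with unit and time fixed effects. Their answer is the *linear rollout*, which treats a fraction (2t−1)/(2T) of the units in period t. They also allow a latent term $u_i^\top v_t$, with fixed loadings $u_i$ and random, serially uncorrelated factors $v_t$. If the loadings take finitely many values, a linear rollout within each stratum remains optimal up to rounding.

The latent term can also be oriented the other way, with random loadings and a fixed factor path. This orientation describes units that respond differently to a common season, trend or epidemic wave. XABI expect it to behave similarly (their Remark 1). They give sufficient conditions for optimality and note that these may be infeasible (their Remark 15). In fact the conditions can hold only when all factors vanish; see Remark 1 below. So it is open how good the linear rollout is in this model, and whether adaptive assignment, which XABI propose as a future direction, can do better.

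Our first contribution is a guarantee for all serial covariances. Measure variance in units of σ²/(NT). If the best irreversible design has variance ρ\*, then the linear rollout has variance at most (ρ\*)². Neither the exponent 2 nor the leading constant 1 can be lowered.

Our second contribution is the worst case for k factors. When k is large but small relative to N and T, a designer who knows the factors can reduce the variance by a factor asymptotic to (π/4)√k, and by no more. The extremal competitor leaves half the units untreated and switches the other half at the midpoint. XABI use this design as one of their benchmarks.

Our third contribution is a pair of lower bounds for a designer who does not know future factors. Among non-adaptive designs, the linear rollout exactly minimizes the worst-case ratio to the optimal variance, for every k and T, when 2T divides N. With Gaussian errors it is also asymptotically minimax, including the constant π/4, among all adaptive designs and all estimators. Table 1 collects the results.

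| Error structure | Status of the linear rollout |
|---|---|
| Fixed discrete loadings, serially uncorrelated factors (XABI) | Optimal up to rounding, after stratification |
| Any serial covariance (Theorem 1) | Variance at most (ρ\*)², which is sharp |
| k time factors, known in advance (Theorem 2) | Improvable by a factor of up to (π/4)√k |
| k time factors, seen as they occur (Theorem 4) | No adaptive design has a smaller worst-case loss |

**Table 1.** The last two rows are asymptotic, with k → ∞ and k = o(min(N,T)). The last row assumes Gaussian errors.

Section 2 sets up the problem, Section 3 states the results and outlines the arguments, and Section 4 concludes. Full proofs are in the appendices.

### 1.1. Related Literature

The closest work is XABI. Its journal version adds an adaptive procedure that updates assignments and the stopping time. Optimal stepped wedge allocations are known for exchangeable and block-exchangeable correlations (Lawrie et al. 2015, Girling and Hemming 2016, Li et al. 2018), and have been studied for exponentially decaying ones (Moerbeek 2023). Girling and Hemming also find designs that stay efficient as one correlation parameter varies. Watson et al. (2023) survey the area, including algorithms for a given covariance. Hooper and Girling (2026) and Pain and Singh (2026) treat incomplete designs under block-exchangeable correlation. These papers fix the covariance or a small parametric family. We know of no earlier sharp efficiency bound for rollouts over all serial covariances, or over all factor structures of a given rank.

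Robustness of designs to autocorrelation goes back to Bickel and Herzberg (1979). Basse et al. (2023) and Bojinov et al. (2023) derive minimax temporal experiments in design-based models. Our outcome model is a random-loading version of interactive fixed effects (Bai 2009).

Several of our tools are classical. Averaging a design over a symmetry group follows Kiefer (1975) and Wu (1981). The scalar inequality (8) is a discrete periodic form of an inequality of Sz.-Nagy (1941), whose exponential extremizer we also use. Applying such an inequality to a well-chosen linear combination of functions is the device of Eden and Foias (1991). Proposition 1 adapts a standard argument for Kolmogorov widths (Pinkus 1985). Lemma 2, which gives the sharp constants, is a relative of Jung's (1901) theorem and appears to be new.

## 2. Model and Problem Statement

### 2.1. Data Model

There are N ≥ 2 units and T ≥ 2 periods. We code treatment as $z_{it}=1$ and control as $z_{it}=-1$.

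**Assumption 1 (Outcomes).** Outcomes satisfy
$$Y_{it}=\alpha_i+\beta_t+\tau z_{it}+u_i^\top v_t+\varepsilon_{it}.\tag{1}$$
Here α, β and τ are unknown parameters, and $V\in\mathbb R^{T\times k}$ is a deterministic matrix with rows $v_t^\top$. The unobserved loadings $u_i$ and the errors $\varepsilon_{it}$ are mutually independent and centered, with $\mathrm{Cov}(u_i)=I_k$ and $\mathrm{Var}(\varepsilon_{it})=\sigma^2>0$.

**Assumption 2 (Irreversibility).** $z_{it}\le z_{i,t+1}$ for all i and all t < T.

We rescale so that σ = 1. Each unit's errors then have covariance $I+VV^\top$. Taking k = T covers white noise plus an arbitrary serial covariance.

**Remark 1.** The conditions in XABI's Remark 15 ask for a linear rollout in which $\sum_t v_tz_{it}$ is the same for all i. For each t, a linear rollout contains two treatment paths that differ only in period t. The conditions therefore force V = 0.

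### 2.2. Objective

Let $\hat\tau$ be the generalized least squares (GLS) estimator under the design $Z=[z_{it}]$, computed with the true V. Define
$$\rho(Z,V)=NT\,\mathrm{Var}(\hat\tau),\qquad \rho^*(V)=\min_Z\rho(Z,V),$$
where the minimum is over irreversible designs. We set ρ = ∞ if τ is not identified.

Write |·| for the Euclidean norm. Let $P_V$ be the orthogonal projection onto the complement of the span of **1** and the columns of V, so that $P_0=I-\mathbf 1\mathbf 1^\top/T$. Define the symmetric matrix $\Omega_V$ by
$$x^\top\Omega_Vx=\min_{a\in\mathbb R,\;u\in\mathbb R^k}\;|x-a\mathbf 1-Vu|^2+|u|^2.\tag{2}$$
Call Ω *admissible* if $0\preceq\Omega\preceq P_0$. For a design with rows $z_i$ and mean row $\bar z$, put
$$J(Z,\Omega)=\frac1{NT}\sum_{i=1}^N(z_i-\bar z)^\top\Omega(z_i-\bar z),\qquad J^*(\Omega)=\max_ZJ(Z,\Omega).$$

Let $z^{(a)}$ be the path that is untreated in exactly the first a periods. An admissible Ω annihilates both $z^{(0)}$ and $z^{(T)}$. Hence J depends on Z only through the distribution p of a modulo T, and we also write J(p,Ω).

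*The linear rollout is the uniform distribution on this cycle.* We denote its value by $J_{\rm lin}(\Omega)$ and put $\rho_{\rm lin}(V)=1/J_{\rm lin}(\Omega_V)$. Two concrete designs will be used:

- $Z^{\rm rnd}$ rounds the linear rollout's number of treated units to a nearest integer in each period. It is exactly linear when 2T divides N.
- $Z^{\rm DD}$ switches ⌊N/2⌋ units after period ⌊T/2⌋ and never treats the rest.

Index periods modulo T. Let O be the cyclic shift and let $(Dx)_t=x_t-x_{t-1}$. Put $C=4T^{-2}(D^\top D)^+$, where + denotes the pseudoinverse. On $\mathbf 1^\perp$, the matrix C has an orthonormal eigenbasis of real sinusoids $f_1,\dots,f_{T-1}$, with decreasing eigenvalues $c_j=T^{-2}\csc^2(\pi\lceil j/2\rceil/T)$. Define
$$\Pi_k=\sum_{j>k}f_jf_j^\top,\qquad \gamma_k=\sum_{j>k}c_j.$$

**Lemma 1.** Let Ω be admissible.

(a) $\rho(Z,V)=1/J(Z,\Omega_V)$ and $P_V\preceq\Omega_V\preceq P_0$. Also $\Omega_{BV}\to P_V$ as the scalar B → ∞.

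(b) $J_{\rm lin}(\Omega)=\mathrm{tr}(C\Omega)$. Every admissible projection Π of rank at least T−1−k has $J_{\rm lin}(\Pi)\ge\gamma_k$. In particular $J_{\rm lin}(\Omega_V)\ge\gamma_k$.

(c) Put $\Omega_\theta=O^\theta\Omega O^{-\theta}$. Then $J^*(\Omega_\theta)=J^*(\Omega)$, and $\frac1T\sum_{\theta=0}^{T-1}J(Z,\Omega_\theta)\le J_{\rm lin}(\Omega)$ for every irreversible Z.

(d) $\big|J(Z^{\rm rnd},\Omega)^{1/2}-J_{\rm lin}(\Omega)^{1/2}\big|\le\sqrt{2/N}$.

(e) If min(k,T−k) → ∞, then $\gamma_k\sim\frac{2}{\pi T}\cot\frac{\pi k}{2T}$, $\gamma_k\to0$ and $T^2\gamma_k\to\infty$. Moreover $\gamma_{k+m}\sim\gamma_k$ for m = o(min(k,T−k)). If also k = o(T), then $\gamma_k\sim4/(\pi^2k)$.

By (b), (d) and (e), rounding is negligible when k → ∞ and k = o(min(N,T)). In that regime $\rho(Z^{\rm rnd},V)\sim\rho_{\rm lin}(V)$ uniformly in V.

## 3. Results

Assumptions 1 and 2 hold throughout, unless a design is called reversible.

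### 3.1. Arbitrary Serial Correlation

**Theorem 1 (Square Law).** For all N, T, k and V,
$$\rho_{\rm lin}(V)\le\rho^*(V)^2.$$
Along any sequence with min(N,k,T−k) → ∞, there are matrices V for which $\rho^*(V)\to\infty$ and $\rho_{\rm lin}(V)\sim\rho^*(V)^2$.

The linear rollout can therefore be far from optimal only when every irreversible design is imprecise. For example, if it has $\rho_{\rm lin}=100$, then no irreversible design has ρ below 10.

#### 3.1.1. Overview of the Proof of Theorem 1

The points $\Omega^{1/2}z^{(a)}$ trace a closed curve, and $TJ(p,\Omega)$ is the total variance of a point drawn from this curve according to p. A one-dimensional interpolation inequality bounds the width of the curve in each direction. The next lemma converts these width bounds into a variance bound without losing a constant.

For a finite set $K\subset\mathbb R^n$, let ν(K) be the largest value of $\mathbb E|X-\mathbb EX|^2$ over random points X of K. This is the squared radius of the smallest ball containing K.

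**Lemma 2 (Width Inequality).** Let H be positive semidefinite. Suppose that
$$\langle y,e\rangle^4\le|e|^2\,e^\top He\qquad\text{for all }y\in\tfrac12(K-K)\text{ and }e\in\mathbb R^n.\tag{3}$$
Then $\nu(K)^2\le\mathrm{tr}\,H$.

Equality holds for K = {x,−x} and $H=|x|^2xx^\top$. Appendix B proves the lemma and the inequality in Theorem 1. Appendix C proves sharpness.

### 3.2. Serial Correlation from k Latent Factors

The largest possible improvement on the linear rollout is
$$R(N,T,k)=\sup_{V\in\mathbb R^{T\times k}}\frac{\rho_{\rm lin}(V)}{\rho^*(V)}.$$

**Theorem 2 (Largest Improvement).** For every k ≤ T−2, $R(N,T,k)\le\gamma_k^{-1/2}$. If min(N,k,T−k) → ∞, then
$$R(N,T,k)\sim\frac1{2\sqrt{\gamma_k}}\sim\sqrt{\frac{\pi T}8\tan\frac{\pi k}{2T}}.\tag{4}$$
If also k = o(T), then $R(N,T,k)\sim\frac\pi4\sqrt k$. Both asymptotic statements remain true with $\rho(Z^{\rm DD},V)$ in place of $\rho^*(V)$.

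**Intuition.** Take T = 4 and two factors B(1,−1,0,0) and B(0,0,1,−1). As B → ∞, only the contrast (−1,−1,1,1)/2 remains informative. It takes the values 0, 1, 2, 1 on the four adoption classes. The linear rollout uses all four and has ρ → 8. The design $Z^{\rm DD}$ uses only the extremes and has ρ → 4.

For large k, we let the factors span all slow fluctuations except one pattern, which contains a jump at the midpoint. That pattern gives $Z^{\rm DD}$ a precision of about δ, where δ is proportional to the pattern's width. It gives the linear rollout only about δ². Fast fluctuations give the linear rollout a further $\gamma_k$. The ratio $\delta/(\delta^2+\gamma_k)$ peaks at $1/(2\sqrt{\gamma_k})$.

#### 3.2.1. Overview of the Proof of Theorem 2

The lower bound makes this construction precise. For the upper bound we split $\Omega_V$ into two parts. The first is a projection that gives the linear rollout a precision of nearly $\gamma_k$ or more, and contributes a lower-order term to the ratio. Theorem 1 controls the second. Details are in Appendix C.

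#### 3.2.2. The Cost of Irreversibility

In XABI's orientation, stratification keeps ρ near 3 for large T, whatever the number of factors. In ours, even the best design pays for each factor in the worst case.

**Proposition 1.** If k → ∞ and k = o(min(N,T)), then $\sup_V\rho^*(V)\sim\pi^2k/4$. In the same regime, every V admits a reversible design with ρ ≤ 1 + o(1).

**Remark 2 (Covariates and both sources of noise).** Add XABI's observed and latent covariate terms to (1), with their random part independent of the other errors. Suppose these covariates are constant on known strata whose sizes are multiples of 2T. The extra terms cannot lower the variance of any design. If all strata use the same distribution of paths, our GLS weights, which are proportional to $\Omega_V(z_i-\bar z)$, sum to zero within each stratum. The extra terms then cancel and the variance is unchanged. Theorems 1 and 2 thus hold in the larger model for the stratified designs.

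### 3.3. Designs That Do Not Know the Future Factors

The benchmark $\rho^*(V)$ is tailored to V. We now ask how closely it can be approached without that knowledge.

**Theorem 3 (Non-adaptive Designs).** Let Z be a possibly random design, independent of the errors and loadings, whose law does not depend on V. For all N, T and k,
$$\sup_{V\in\mathbb R^{T\times k}}\frac{\mathbb E\,\rho(Z,V)}{\rho^*(V)}\ge R(N,T,k).$$
The linear rollout attains equality when 2T divides N.

An *adaptive procedure* $\mathcal A$ chooses the assignments for period t, subject to irreversibility. It may use an independent random seed, all earlier outcomes, and the factor values $v_1,\dots,v_t$. After period T it reports any estimator $\tilde\tau$, which may use all the data and all of V. Its normalized risk is
$$\rho(\mathcal A,V)=NT\sup_{\alpha,\beta,\tau}\mathbb E(\tilde\tau-\tau)^2.$$

**Theorem 4 (Adaptive Designs, Arbitrary Estimators).** Suppose the $u_i$ and $\varepsilon_{it}$ are Gaussian.

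(a) $\rho(\mathcal A,V)\ge\rho^*(V)$ for all $\mathcal A$ and V, even if $\mathcal A$ is given V in advance.

(b) If N → ∞, k → ∞ and k = o(T), then
$$\inf_{\mathcal A}\;\sup_{V\in\mathbb R^{T\times k}}\frac{\rho(\mathcal A,V)}{\rho^*(V)}\ge\Big(\frac\pi4-o(1)\Big)\sqrt k.$$
This holds even if V is restricted so that all outcomes have the same error variance. If also k = o(N), then $Z^{\rm rnd}$ with GLS attains the bound.

#### 3.3.1. Overview of the Proof of Theorem 4

We use the construction of Theorem 2, with the informative pattern moved to an unknown position on the cycle. All positions produce the same factor values until the last o(T) periods. Those final periods reveal one combination of each unit's loadings, and so determine which earlier adoption dates were informative. By then the relevant assignments have been made. On average over positions, they are no better than uniform ones. A Gaussian prior extends the bound to all estimators. See Appendix D.

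## 4. Concluding Remarks

The two orientations of the latent factor model lead to different design problems. With serial correlation from k factors, the linear rollout can be suboptimal by a factor of order √k. It is nevertheless minimax, in the senses of Theorems 3 and 4.

**Managerial implications.** An experimenter who knows only the number of time factors has a worst-case reason to keep the linear rollout. One who can forecast the factors may gain a great deal by concentrating adoptions on a few dates. Theorem 1 bounds that gain from the variance of the linear rollout alone.

**Future directions.** We have not determined R exactly for fixed small k. Our upper bounds, like XABI's, use GLS with the true covariance and do not count the cost of estimating it. The model also excludes carryover effects and pre-experiment data on the same units. Such data could reveal the loadings and would change the benchmark.

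## Appendix A: Preliminaries

**Proof of Lemma 1.** (a) The reciprocal of the GLS variance is
$$\min_{\alpha,\beta}\sum_i(z_i-\alpha_i\mathbf 1-\beta)^\top(I+VV^\top)^{-1}(z_i-\alpha_i\mathbf 1-\beta).$$
We have $x^\top(I+VV^\top)^{-1}x=\min_u\{|x-Vu|^2+|u|^2\}$. Minimizing over the $\alpha_i$ therefore gives $\sum_i(z_i-\beta)^\top\Omega_V(z_i-\beta)$, which is smallest at $\beta=\bar z$. This computation does not use irreversibility. The remaining claims follow directly from (2).

(b) For $\phi\perp\mathbf 1$, let Φ be the mean-zero solution of DΦ = φ. Then $\phi^\top z^{(a)}=-2(\Phi_a-\Phi_0)$, so
$$J(p,\phi\phi^\top)=\frac4T\mathrm{Var}_{a\sim p}(\Phi_a),\qquad J_{\rm lin}(\phi\phi^\top)=\frac4{T^2}|\Phi|^2=\phi^\top C\phi.\tag{5}$$
Linearity in Ω gives the trace formula. For a projection Π, we have $\mathrm{tr}(C\Pi)=\sum_jc_j|\Pi f_j|^2$. The weights lie in [0,1] and sum to the rank, so the sum is at least $\gamma_k$. Apply this to $P_V\preceq\Omega_V$.

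(c) Shifting φ shifts Φ. By (5), shifting Ω is therefore equivalent to shifting p. The feasible distributions are those whose masses are multiples of 1/N, and this set is shift invariant. That proves the first claim. For the second, J is concave in p, and the shifts of any p average to the uniform distribution.

(d) Draw one uniform variable on [0,1]. For each of the two designs, generate a path by treating in period t when the variable is below that design's treated fraction. The paths z and z′ differ in a given period with probability at most 1/(2N). Hence $\mathbb E|\Omega^{1/2}(z-z')|^2\le2T/N$. Now use the triangle inequality for standard deviations.

(e) The function $F(x)=T^{-2}\csc^2(\pi x/2T)$ decreases on (0,T], and $F(j+1)\le c_j\le F(j)$. Thus $G(k+2)\le\gamma_k\le G(k)$, where
$$G(x)=\int_x^TF=\frac2{\pi T}\cot\frac{\pi x}{2T}\le\frac4{\pi^2x}.$$
Also
$$|(\log G)'(x)|=\frac{\pi}{T\sin(\pi x/T)}\le\frac{\pi}{2\min(x,T-x)},$$
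and $T^2\gamma_k\ge T-1-k$. These bounds give all the claims. □

## Appendix B: Arbitrary Serial Correlation

**Proof of Lemma 2.** The notation in this proof is local to it. We use induction on n. For n = 1, ν(K) is the squared half-width of K, and the claim is (3).

Let n ≥ 2. We may assume ν(K) > 0, and then ν(K) = 1 by scaling. Take X attaining ν(K), and translate K so that $\mathbb EX=0$. The first-order conditions for the probabilities say that $|x|^2$ is constant on the support of X. Hence |X| = 1.

Let X′ be an independent copy of X and put y = (X−X′)/2. Choose orthonormal coordinates in which $H=\mathrm{diag}(h_1,\dots,h_n)$, ordered so that $s_j=\mathbb EX_j^2$ is nonincreasing. Write $s=s_1$ and ε = 1−s. Note that $\mathbb Ey_j^2=s_j/2$.

If ε = 0, then X takes the values $\pm e_1$ and (3) gives $h_1\ge1$. So assume ε > 0. We must show that tr H ≥ 1.

*Case 1: s ≤ 2/3.* Put $m=\epsilon/s_2\ge1$ and $A=\mathrm{diag}(s_1^{-1/2},s_2^{-1/2},\dots,s_2^{-1/2})$. Then $A_{jj}^2s_j\le1$ for all j, and $\sum_jA_{jj}^2s_j=1+m$. Take e = Ay in (3), take square roots, and apply Cauchy–Schwarz:
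$$\mathbb E(y^\top Ay)^2\le\big(\mathbb E|Ay|^2\;\mathbb E\,y^\top AHAy\big)^{1/2}\le\tfrac12\sqrt{(1+m)\,\mathrm{tr}H}.$$

For a lower bound, write $4y^\top Ay=(X^\top AX+X'^\top AX')-2X^\top AX'$. The two terms are orthogonal in $L^2$ because $\mathbb EX=0$. Moreover
$$\mathbb E\,X^\top AX=\sqrt s+\sqrt{m\epsilon},\qquad \mathbb E(X^\top AX')^2=\sum_{j,l}A_{jj}A_{ll}(\mathbb EX_jX_l)^2\ge s_1+s_2.$$
Hence $4\,\mathbb E(y^\top Ay)^2\ge(\sqrt s+\sqrt{m\epsilon})^2+s+\epsilon/m=g(s)$, where
$$g(s)=2s+2\sqrt{ms(1-s)}+(1-s)(m+1/m).$$

It suffices to show that $g(s)\ge2\sqrt{1+m}$. Since $s\ge s_2$, we have $1/(1+m)\le s\le2/3$. For fixed m the function g is concave, so we check the endpoints.

At s = 1/(1+m), we get g = (1+m) + 2/(1+m). Thus $g^2\ge(1+m)^2+4\ge4(1+m)$.

At s = 2/3, put $x=\sqrt{2m}$. Then $3g=4+2x+x^2/2+2/x^2$, and expansion gives
$$9g^2-36(1+m)=\frac{(x^2-4)^2}4+2x(x-2)^2+\Big(4x+\frac{16}{x^2}-12\Big)+\Big(4x+\frac8x-10\Big)+\frac4{x^4}.$$
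The two bracketed terms are nonnegative by the arithmetic–geometric mean inequality. This settles Case 1.

*Case 2: s > 2/3.* Write $X=(X_1,w)$ and $U=|w|^2=1-X_1^2$. Since U lies in [0,1] and has mean ε, we can write $\mathrm{Var}\,U=4s\epsilon t$ with 0 ≤ t ≤ 1/4. Put
$$d=\epsilon t\le\tfrac1{12},\qquad q=\epsilon-2d>0,\qquad\eta=\sum_{j\ge2}h_j.$$

We first bound η. Reweight the law of w by the density (U+ε)/(2ε). The new second moment is $\epsilon+\mathrm{Var}\,U/(2\epsilon)$. The new mean is $\mathbb E[(U-\epsilon)w]/(2\epsilon)$, and its squared norm is at most $\mathrm{Var}\,U/(4\epsilon)$ by Cauchy–Schwarz. So the new variance is at least ε + st = t + ε(1−t).

The projection of K onto the last n−1 coordinates satisfies (3) with $\mathrm{diag}(h_2,\dots,h_n)$. By the induction hypothesis,
$$\eta\ge\big(t+\epsilon(1-t)\big)^2\ge4\epsilon t(1-t)\ge3d.\tag{6}$$

Next write $y=(y_1,y_\perp)$. We have $\mathbb EX_1^4=s^2+\mathrm{Var}\,U$ and $\mathbb EX_1^2U=s\epsilon-\mathrm{Var}\,U$. Therefore
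$$P:=\frac{\mathbb Ey_1^4}{\mathbb Ey_1^2}=\frac{2\mathbb EX_1^4+6s^2}{8s}=s+d,$$
$$Q:=\frac{\mathbb Ey_1^2|y_\perp|^2}{\mathbb Ey_1^2}=\frac{2\mathbb EX_1^2U+2s\epsilon+4|\mathbb EX_1w|^2}{8s}\ge\frac q2.$$

Take $e=(y_1,\lambda y_\perp)$ in (3), with λ = q/Q ≤ 2. This gives
$$(y_1^2+\lambda|y_\perp|^2)^2\le(y_1^2+\lambda^2|y_\perp|^2)^{1/2}\,(h_1y_1^2+\eta\lambda^2|y_\perp|^2)^{1/2}.$$
Average with the weights $y_1^2/\mathbb Ey_1^2$, using Jensen's inequality on the left and Cauchy–Schwarz on the right. Since λQ = q and λ²Q ≤ 2q, we obtain
$$(P+q)^4\le(P+2q)(h_1P+2\eta q).\tag{7}$$

Suppose that $h_1+\eta<1$. We have P + q = 1−d and P − 2q = 1−3ε+5d ≥ 0. By (6),
$$h_1P+2\eta q<P-\eta(P-2q)\le P-3d(P-2q).$$
Substitute this into (7), divide by (1−d)², and put r = q/(1−d). The result is
$$(1-d)^2<(1+r)\big(1-r-3d(1-3r)\big),$$
which rearranges to
$$(r-3d)^2+d\,(1-8d-9r^2)<0.$$
However, ε < 1/3 gives 0 < 3r ≤ (1−6d)/(1−d). For 0 ≤ d ≤ 1/12,
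$$(1-8d)(1-d)^2-(1-6d)^2=d\,(2-19d-8d^2)\ge0.$$
So 9r² ≤ 1−8d, a contradiction. □

**Proof of the inequality in Theorem 1.** Let $\phi\perp\mathbf 1$, and let Φ be as in (5). For real x and x′,
$$\tfrac12(x-x')^2\le\big|x|x|-x'|x'|\big|\le|x-x'|\,(|x|+|x'|).$$
The sequence $\Phi_t|\Phi_t|$ travels from a to b along each of the two arcs of the cycle. Therefore
$$(\Phi_a-\Phi_b)^2\le\sum_t|\phi_t|\,(|\Phi_t|+|\Phi_{t-1}|)\le2|\phi||\Phi|.$$
With $\Delta=(z^{(a)}-z^{(b)})/2$, equation (5) turns this into
$$\langle\Delta,\phi\rangle^4\le T^2\,|\phi|^2\,\phi^\top C\phi.\tag{8}$$

Let Ω be admissible, and put $W=\Omega^{1/2}$ and $K=\{Wz^{(a)}:0\le a<T\}$. For any e, the vector φ = We is orthogonal to **1** and has |φ| ≤ |e|. So (8) gives (3) with $H=T^2WCW$. Lemma 2 yields $(TJ^*(\Omega))^2\le\nu(K)^2\le T^2\,\mathrm{tr}(C\Omega)$. That is,
$$J^*(\Omega)\le\sqrt{J_{\rm lin}(\Omega)}\qquad\text{for every admissible }\Omega.\tag{9}$$
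Take $\Omega=\Omega_V$. □

## Appendix C: k Latent Factors

**Lemma 3 (Extremal Example).** Let min(N,k,T−k) → ∞, and let δ → 0 with $\delta\ge\sqrt{\gamma_k}$. There is a unit vector $\phi\perp\mathbf 1$ with the following properties. Let ψ be the unit vector in the direction of $\phi-\Pi_k\phi$, and put $\Omega^\circ=\Pi_k+\psi\psi^\top$. Then
$$J(Z^{\rm DD},\Omega^\circ)\ge J(Z^{\rm DD},\phi\phi^\top)\sim\delta,\qquad J_{\rm lin}(\Omega^\circ)\le\gamma_k+(1+o(1))\delta^2.$$
Moreover $\Omega^\circ=P_V$ for some $V\in\mathbb R^{T\times k}$.

*Proof.* Put ℓ = δT/2. By Lemma 1(e), ℓ → ∞, and clearly ℓ = o(T). Let M = ⌊T/4⌋ and $\chi(x)=(e^{-x/\ell}-e^{-M/\ell})_+$. Using distance on the cycle, define
$$\Psi_a=\chi(\mathrm{dist}(a,0))-\chi(\mathrm{dist}(a,\lfloor T/2\rfloor)).$$
The two bumps have disjoint supports, and Ψ has mean zero. Summing geometric series gives $|\Psi|^2\sim2\ell$ and $|D\Psi|^2\sim2/\ell$.

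Put Φ = Ψ/|DΨ| and φ = DΦ. Then $|\Phi|^2\sim\ell^2$ and $(\Phi_0-\Phi_{\lfloor T/2\rfloor})^2\sim2\ell$. By (5),
$$J(Z^{\rm DD},\phi\phi^\top)\sim\delta,\qquad\phi^\top C\phi\sim\delta^2.$$

On each of the four flanks of the bumps, DΨ is monotone and at most 1/ℓ in absolute value. Elsewhere it is zero. Hence $\|D\phi\|_1=O(\ell^{-1/2})$.

We have $D^\top Df_j=\lambda_jf_j$ with $\lambda_j=4/(T^2c_j)$, and $Df_j$ is a sinusoid of amplitude at most $\sqrt{2\lambda_j/T}$. Thus
$$\langle\phi,f_j\rangle^2=\lambda_j^{-2}\langle D\phi,Df_j\rangle^2\le\tfrac12Tc_j\|D\phi\|_1^2.$$
Summing over j > k gives $|\Pi_k\phi|^2=O(\gamma_k/\delta)=o(1)$.

Since $\Pi_k$ commutes with C, we get $\psi^\top C\psi\le\phi^\top C\phi/(1-|\Pi_k\phi|^2)$. This gives the bound on $J_{\rm lin}$. The matrix $\Omega^\circ$ is a projection whose range contains φ, so $\Omega^\circ\succeq\phi\phi^\top$. Finally, $\Omega^\circ=P_V$ when the columns of V span $\mathrm{span}(f_1,\dots,f_k)\cap\psi^\perp$. □

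By Lemma 1(a), $\Omega^\circ$ is the limit of $\Omega_{BV}$ as B → ∞. For each (N,T,k) we can therefore choose B so large that the estimates for $J(Z^{\rm DD},\cdot)$ and $J_{\rm lin}$ also hold at $\Omega_{BV}$, up to factors 1+o(1).

**Proof of sharpness in Theorem 1.** Take $\delta=\gamma_k^{1/4}$ in Lemma 3. Then $J^*\ge(1-o(1))\delta$ and $J_{\rm lin}\le(1+o(1))\delta^2$. Together with (9), this gives $\rho^*\sim1/\delta\to\infty$ and $\rho_{\rm lin}\sim1/\delta^2$. □

**Proof of Theorem 2.** Fix V and write $J_0=J_{\rm lin}(\Omega_V)\ge\gamma_k$. By (9), $J^*(\Omega_V)/J_0\le J_0^{-1/2}\le\gamma_k^{-1/2}$. This is the first claim.

For the lower bound in (4), take $\delta=\sqrt{\gamma_k}$ in Lemma 3. The resulting factor matrix has $\rho_{\rm lin}/\rho(Z^{\rm DD},\cdot)\ge(1-o(1))/(2\sqrt{\gamma_k})$.

For the upper bound, let m ≥ 1 with k+m ≤ T−2. Diagonalize $P_VCP_V$ on the range of $P_V$. Let Π project onto the span of all its eigenvectors except the m with the largest eigenvalues. The rank of Π is at least T−1−k−m, so $J_{\rm lin}(\Pi)\ge\gamma_{k+m}$.

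The eigenvalues sum to $J_{\rm lin}(P_V)\le J_0$. Hence $\phi^\top C\phi\le(J_0/m)|\phi|^2$ on the range of Π. Taking φ = ΠΔ in (8) gives $|\Pi\Delta|^2\le T\sqrt{J_0/m}$. For a and b drawn independently from p, we have $TJ(p,\Pi)=2\,\mathbb E|\Pi\Delta|^2$. Therefore
$$J^*(\Pi)\le2\sqrt{J_0/m}.$$

The matrix $\Omega_V-\Pi$ is admissible. By (9) and the arithmetic–geometric mean inequality,
$$J^*(\Omega_V-\Pi)\le\sqrt{J_0-\gamma_{k+m}}\le\frac{J_0}{2\sqrt{\gamma_{k+m}}}.$$
Adding the two bounds and dividing by $J_0$ gives
$$R(N,T,k)\le\frac1{2\sqrt{\gamma_{k+m}}}+\frac2{\sqrt{m\gamma_k}}.$$
Take $m=\lceil\min(k,T-k)^{1/2}\rceil$ and apply Lemma 1(e). □

**Proof of Proposition 1.** By Lemma 1, $\rho^*(V)\le\rho(Z^{\rm rnd},V)\le(1+o(1))/\gamma_k$ uniformly in V.

For the lower bound, let k′ be the even number in {k−1,k}, and let the nonzero columns of V be $f_1,\dots,f_{k'}$. Then $\Omega_{BV}\to\Pi_{k'}$, which is shift invariant. Lemma 1(c) gives $J^*(\Pi_{k'})\le\gamma_{k'}\sim4/(\pi^2k)$.

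Finally, a design with independent uniform signs has
$$\mathbb EJ(Z,\Omega_V)=\frac{N-1}{NT}\,\mathrm{tr}\,\Omega_V\ge\frac{(N-1)(T-1-k)}{NT}.$$
Some realization does at least as well as this average. □

## Appendix D: Unknown Future Factors

**Proof of Theorem 3.** Fix V. By (2), $\Omega_{O^\theta V}=O^\theta\Omega_VO^{-\theta}$. By Lemma 1(c), some θ satisfies $\mathbb EJ(Z,\Omega_{O^\theta V})\le J_{\rm lin}(\Omega_V)$. Jensen's inequality gives $\mathbb E\rho(Z,O^\theta V)\ge\rho_{\rm lin}(V)$, while $\rho^*(O^\theta V)=\rho^*(V)$. Take the supremum over V. □

Below, $\mathbb E_{\kappa,V}$ denotes expectation when the factor matrix is V and (α,β,τ) has the prior $\mathcal N(0,\kappa I)$.

**Lemma 4.** Assume Gaussian errors and loadings, and fix V and ξ > 0. For all sufficiently large κ, every adaptive procedure satisfies
$$\rho(\mathcal A,V)\ge\frac1{\mathbb E_{\kappa,V}J(Z,\Omega_V)+\xi},$$
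where Z is the realized design. This holds even if the procedure knows V.

*Proof.* Condition on the random seed. Each column of Z is then a function of earlier columns of Y. Factoring the density of Y period by period shows that the likelihood equals that of the fixed design Z. The posterior is therefore the fixed-design Gaussian posterior, and the posterior variance of τ is $1/I_\kappa(Z)$, where
$$I_\kappa(Z)=\min_{\alpha,\beta}\Big\{\sum_i(z_i-\alpha_i\mathbf 1-\beta)^\top(I+VV^\top)^{-1}(z_i-\alpha_i\mathbf 1-\beta)+\frac{1+|\alpha|^2+|\beta|^2}\kappa\Big\}.$$
As κ → ∞, $I_\kappa(Z)\to NT\,J(Z,\Omega_V)$. The convergence is uniform because there are finitely many designs. The worst-case risk is at least the Bayes risk, which is at least $\mathbb E[1/I_\kappa(Z)]\ge1/\mathbb EI_\kappa(Z)$. □

**Proof of Theorem 4.** Part (a) follows from Lemma 4 by bounding J by J\* and letting ξ → 0. The attainment claim in (b) follows from Theorem 2 and the rounding estimate after Lemma 1. We prove the lower bound in (b) in four steps.

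*Step 1: the factor matrices.* Put
$$k_2=\lceil\sqrt k\rceil,\qquad h=2\lceil Tk^{-5/4}\rceil,\qquad L=k_2h,\qquad T'=T-L,$$
and let $k_1$ be the largest even integer at most $k-k_2$. Then h = o(T/k), T′ ∼ T and $k_1\sim k$.

Write J′ for the functional J at horizon T′. Let γ denote $\gamma_{k_1}$ at that horizon, so that γ ∼ 4/(π²k). Apply Lemma 3 at horizon T′, with $k_1$ factors and δ = √γ. Let $\phi_\theta$, $\psi_\theta$ and $\Omega^\circ_\theta$, for 0 ≤ θ < T′, be the cyclic shifts of the resulting objects.

Let $F=[f_1,\dots,f_{k_1}]\in\mathbb R^{T'\times k_1}$. Because $k_1$ is even, the range of F is shift invariant and each row of F has norm $r=\sqrt{k_1/T'}$. In particular, $\psi_\theta$ lies in the range of F and $\Omega^\circ_\theta=\Pi_{k_1}+\psi_\theta\psi_\theta^\top$.

Split the last L periods into $k_2$ consecutive blocks of length h. Let $E\in\mathbb R^{L\times k_2}$ be the matrix of block indicators. Let $g\in\mathbb R^L$ have entries $(-1)^j/\sqrt L$, and put $b=r\sqrt{L/2}$. Then $b^2\ge(1-o(1))k^{1/4}\to\infty$. Define
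$$V_\theta=\begin{bmatrix}F&0\\ b\,g\,\psi_\theta^\top F&rE/\sqrt2\end{bmatrix},$$
adding a zero column if $k_1+k_2<k$. Every row has norm r, so all outcomes have the same error variance. The first T′ rows do not depend on θ.

*Step 2: a design that knows θ.* Put $x_\theta=(\phi_\theta,\,-\langle\phi,\psi\rangle g/b)$. The projection of $\phi_\theta$ onto the range of F is $\langle\phi,\psi\rangle\psi_\theta$, and g sums to zero on each block. So $x_\theta$ is orthogonal to **1** and to every column of $V_\theta$. Consequently
$$P_{V_\theta}\succeq\frac{x_\theta x_\theta^\top}{1+b^{-2}}.$$
On the first T′ periods, use $Z^{\rm DD}$ with its adoption classes shifted to match θ. Treat all units in the last L periods. By Lemma 3,
$$J^*(P_{V_\theta})\ge(1-o(1))\sqrt\gamma\qquad\text{uniformly in }\theta.\tag{10}$$

*Step 3: an arbitrary design.* Suppose (x′,x″) is orthogonal to **1** and to the columns of $V_\theta$. Then x″ sums to zero on each block, and hence $x'\perp\mathbf 1$. Also x′ is orthogonal to $\mathrm{range}(F)\cap\psi_\theta^\perp$. So x′ lies in the range of $\Omega^\circ_\theta$. It follows that
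$$P_{V_\theta}\preceq\mathrm{diag}(\Omega^\circ_\theta,Q),$$
where the projection Q subtracts block means.

An irreversible path is nonconstant on at most one block, so its last L entries z″ satisfy $|Qz''|^2\le h$. If Z′ denotes the first T′ columns of an irreversible design Z, then
$$J(Z,P_{V_\theta})\le J'(Z',\Omega^\circ_\theta)+h/T.\tag{11}$$

*Step 4: averaging over θ.* Put ξ = 1/T. Choose B so large that $|J(Z,\Omega_{BV_\theta})-J(Z,P_{V_\theta})|\le\xi$ for all Z and θ. Then choose κ so large that Lemma 4 applies to every $BV_\theta$.

Fix an adaptive procedure. It determines Z′ using only the first T′ periods, so the law of Z′ under $\mathbb E_{\kappa,BV_\theta}$ does not depend on θ. By Lemma 1(c) and Lemma 3, some θ satisfies
$$\mathbb E_{\kappa,BV_\theta}J'(Z',\Omega^\circ_\theta)\le J'_{\rm lin}(\Omega^\circ)\le(2+o(1))\gamma.$$
Both h/T and ξ are o(γ). So (11) and Lemma 4 give $\rho(\mathcal A,BV_\theta)\ge(1-o(1))/(2\gamma)$. By (10), $\rho^*(BV_\theta)\le(1+o(1))/\sqrt\gamma$. Therefore
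$$\frac{\rho(\mathcal A,BV_\theta)}{\rho^*(BV_\theta)}\ge\frac{1-o(1)}{2\sqrt\gamma}=\Big(\frac\pi4-o(1)\Big)\sqrt k.$$
None of the o(1) terms depends on $\mathcal A$. □
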